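\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Efficient Bias-Correction for Probit Regression with Heterogeneous Batches:\\
The Critical Batch Size Is $(\log N)^{1/3+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divide-and-conquer methods restrict the number $N$ of batches in terms of the batch size $m$, and bias-correction is used to relax the restriction. This paper determines how far it can be relaxed without loss of efficiency in probit regression with a common nonzero slope and an unknown bounded intercept in each batch. The covariates are bounded and i.i.d.\ within a batch, their density is bounded below on a ball, and $m,N\to\infty$. If $\log N\le m^3/(\log m)^{C}$ for a suitable constant $C$, a bias-corrected estimator that reads each batch once attains the classical information bound. If $m^3\log m=o(\log N)$, no estimator attains that bound in the local minimax sense, even from the pooled data. A smaller information matrix then takes its place. It is the information of a model in which every batch also has unknown false-positive and false-negative rates, although the responses contain no errors. This second bound is attained provided that $\log\log N\le m^{c}$ for a small constant $c>0$. The optimal asymptotic variance therefore jumps at the batch size $m=(\log N)^{1/3+o(1)}$.
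\end{abstract}

\section{Introduction}

In divide-and-conquer (DC) estimation, $n=Nm$ observations arrive in $N$ batches of size $m$, and a summary of each batch enters a global estimator. Aggregation reduces the variance but not the bias. For this reason averaging typically requires $N=o(m)$; see Zhang, Duchi and Wainwright (2013). Lin and Li (2019) proposed to write the local statistics in closed form and to use that form to remove the bias from the global estimator. Under their conditions this gives $\sqrt n$-consistency in linear models for all $N$ and $m$. They stressed that batches need not have the same distribution, and they left the theory for nonlinear models open. The question behind their work is how many heterogeneous batches can be combined before bias-correction starts to cost accuracy.

When each batch has its own nuisance parameter, this is the incidental parameter problem of Neyman and Scott (1948). The known answers are sufficient conditions. Gu and Chen (2022) keep efficiency for $N=o(m^2)$. Projected scores, analytical corrections and the jackknife also allow polynomially many batches; see Li, Lindsay and Waterman (2003), Hahn and Newey (2004) and Dhaene and Jochmans (2015). Bonhomme, Jochmans and Weidner (2024) allow any fixed power of $m$. Dhaene and Weidner (2023) construct approximately unbiased moment functions, with the probit model as their main example. For average effects, Beyhum et al.\ (2026) obtain a bias that is exponentially small in $m$, which corresponds to $\log N$ of order $m$. On the negative side, Chamberlain (2010) shows that the information for the probit slope is zero in a two-period setting. To our knowledge, the point at which efficiency is lost as $m\to\infty$ has not been located.

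We locate it for probit regression with batch-specific intercepts. We assume bounded intercepts, a nonzero slope and bounded continuous covariates, as specified in Conditions {\it C1} and {\it C2} below. The results are as follows.
\begin{enumerate}
\item[1)] {\it Efficiency beyond the exponential range.} The classical information bound $I_1$ is attained when $\log N\le m^3/(\log m)^C$.
\item[2)] {\it Sharpness of the exponent.} When $m^3\log m=o(\log N)$, no estimator attains it. This holds without any memory or communication constraint, and even if the intercepts are i.i.d.\ and independent of the covariates.
\item[3)] {\it The exact bound past the threshold.} The information drops to an explicit positive definite matrix $I_3$, which is attained as long as $\log\log N\le m^c$. The drop occurs because a very small change in the distribution of the intercepts can imitate misclassification of the responses.
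\end{enumerate}

Several ideas are borrowed. Starting from a closed representation of local statistics follows Lin and Li (2019). The use of approximately unbiased moment functions follows Dhaene and Weidner (2023), who also raise the question of trading their bias against their variance. A pilot nuisance estimate from a separate subsample is used as in Bonhomme, Jochmans and Weidner (2024). The duality between approximation and least favorable priors is familiar from Lepski, Nemirovski and Spokoiny (1999). Our complex-analytic estimate is related in spirit to bounds for polynomials along transcendental curves (Coman and Poletsky, 2007).

Section 2 gives the model and the two information matrices. Section 3 constructs the estimator and states the theorems. Section 4 lists what remains open. All proofs are in the Appendix.

\section{Problem Formulation}

\subsection{Heterogeneous batches}

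Batch $j$ consists of covariates ${\bf X}_j=(X_{1j},\dots,X_{mj})$, with $X_{ij}\in\R^p$, and binary responses ${\bf Y}_j=(Y_{1j},\dots,Y_{mj})$. Given ${\bf X}_j$ and an unobserved intercept $\alpha_j$, the responses are independent and
\begin{equation}
P(Y_{ij}=1\mid {\bf X}_j,\alpha_j)=\Phi(\alpha_j+X_{ij}^\top\theta).
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density. The parameter of interest is $\theta$. The dimension $p$ and constants $A>0$ and $B>1$ are fixed, and $A$ is known.
\begin{enumerate}
\item[{\it C1}.] $1/B\le|\theta|\le B$ and $|\alpha_j|\le A$. The triples $({\bf X}_j,\alpha_j,{\bf Y}_j)$ are independent over $j$. The intercept $\alpha_j$ may be constant or may depend on ${\bf X}_j$ in any way.
\item[{\it C2}.] $X_{1j},\dots,X_{mj}$ are i.i.d.\ with an unknown density $f_j$. This density vanishes for $|x|>B$ and is at least $1/B$ for $|x|\le1/B$.
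\end{enumerate}
All limits are taken as $m\to\infty$ and $N\to\infty$. The letters $c$ and $C$ denote positive constants that depend only on $A$, $B$ and $p$ and may change from line to line.

\subsection{Motivating examples and related issues}

Put $V=\Phi(1-\Phi)$, $b_1=\varphi$ and $b_3=(\varphi,\Phi,\Phi-1)^\top$. For $r\in\{1,3\}$ and a covariate $X$ with density $f$, define
\begin{equation}\label{info}
I_r(\alpha;f)=E\left[\frac{(X\varphi-\Gamma b_r)(X\varphi-\Gamma b_r)^\top}{V}\right].
\end{equation}
All functions in \eqref{info} are evaluated at $\alpha+X^\top\theta$. The $p\times r$ matrix $\Gamma=\Gamma_r(\alpha)$ is the coefficient of the least squares regression of $X\varphi$ on $b_r$ with weight $1/V$.

{\it Example 1. An unknown intercept.} The matrix $I_1$ is the efficient information per observation for $\theta$ in one large batch. It is the classical benchmark for bias-corrected estimators.

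{\it Example 2. Misclassified responses.} Suppose instead that the success probability is $e_0+(1-e_0-e_1)\Phi$ with unknown error rates $e_0$ and $e_1$, as in Hausman, Abrevaya and Scott-Morton (1998). Projecting out the scores of $\alpha$, $e_0$ and $e_1$ at $e_0=e_1=0$ gives $I_3$.

\medskip
\noindent{\bf Lemma 2.1.} {\it Under C1 and C2, the eigenvalues of $I_1$ and $I_3$ lie in $[c,C]$. Moreover $I_3\preceq I_1$ and $\theta^\top I_3\theta<\theta^\top I_1\theta$. For fixed $f$, the ratio $\theta^\top I_3\theta/\theta^\top I_1\theta$ is $O(|\theta|^4)$ as $\theta\to0$.}
\medskip

The gap between the two examples is thus strict and can be arbitrarily large. Model (2.1) has no misclassification, so Example 2 looks irrelevant to it. We shall see that it gives the correct bound when the batches are numerous enough.

\section{Global bias-correction estimate in probit model}

\subsection{Modeling}

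Consider one batch and a trial slope $\vartheta$ with $1/(2B)\le|\vartheta|\le2B$. The indices $t_i=X_i^\top\vartheta$ satisfy $|t_i|\le T:=2B^2$. By {\it C2}, their density is bounded below on a fixed interval $[-\tau,\tau]$. Write $E_\alpha$ and $\|\cdot\|_\alpha$ for the expectation and the $L^4$ norm, given the covariates, when the slope is $\vartheta$ and the intercept is $\alpha$.

Fix a base point $\alpha_0\in[-A,A]$, and put
\[
\beta=\alpha-\alpha_0,\quad q=e^{-\beta^2/2},\quad \Delta=\frac{\varphi(\alpha)}{\varphi(\alpha_0)}=qe^{-\alpha_0\beta},\quad w(s)=\varphi(\alpha_0+s).
\]
Let $\cL\kappa(\beta)=\int e^{-\beta s}\kappa(s)ds$ and $\widehat\kappa(\omega)=\int e^{-i\omega s}\kappa(s)ds$. Since $\varphi(\alpha+s)=\Delta e^{-\beta s}w(s)$, every contrast has the closed representation
\begin{equation}\label{rep}
E_\alpha\sum_ic_iY_i=\Delta\,\cL\kappa(\beta),\quad \kappa(s)=w(s)\sum_ic_i1\{t_i>s\},\quad\mbox{if }\sum_ic_i=0.
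\end{equation}
We call $\kappa$ the kernel of the contrast. Multiplying contrasts from $D$ disjoint groups convolves their kernels. The knots of these convolutions are sums of $D$ indices, and such sums are exponentially dense. The next lemma uses this to build synthetic observations whose means are prescribed with doubly exponential accuracy.

Let $g$ be the convolution of the uniform densities on $[-1/(4i^2),1/(4i^2)]$, $i\ge1$, each taken twice. It is a smooth density supported in $[-1,1]$, with $\widehat g\ge0$ on $\R$ and
\begin{equation}\label{gev}
|\widehat g(x+iy)|\le Ce^{|y|-c\sqrt{|x|}}.
\end{equation}
For an integer $D$, put $F(\beta)=\Delta^D\cL g(\beta)$.

\medskip
\noindent{\bf Lemma 3.1.} {\it There is an integer $C_0$ such that, for all large $D$, the indices of $D^{C_0}$ observations have the following property with probability at least $1-e^{-D}$. For every $\alpha_0\in[-A,A]$, $\iota\in\{0,1\}$, $d\in\{-1,0,1\}$ and $|\lambda|\le A+T$, some function $Z$ of their responses satisfies, for all $\alpha\in[-A,A]$,}
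\[
\big|E_\alpha Z-F(\beta)\beta^\iota q^de^{-\lambda\beta}\big|\le\exp(-e^D),\qquad \|Z\|_\alpha\le Ce^{CD|\beta|}.
\]

Products of synthetic observations give integer powers of $q$, and these suffice to attain $I_3$. To attain $I_1$ we also need fractional powers. Their approximation produces the exponent three.

\medskip
\noindent{\bf Lemma 3.2.} {\it For every large integer $J$ there are a probability density $\nu_*$ and real functions $\nu_{\sigma,d}$, indexed by $\sigma\in[0,1]$ and integers $|d|\le J$, all supported in $[-40J,40J]$, such that}
\begin{gather*}
\nu_*(\lambda)+\sum_de^{10|d|}|\nu_{\sigma,d}(\lambda)|\le Ce^{-2|\lambda|},\\
\Big|q^\sigma\cL\nu_*(\beta)-\sum_dq^{10d}\cL\nu_{\sigma,d}(\beta)\Big|\le e^{-J^3}\qquad(-2A\le\beta\le2A).
\end{gather*}

\subsection{Estimation}

Choose $r\in\{1,3\}$. Within a batch, a subscript $i$ on $\Phi$, $\varphi$, $V$ or $b_r$ means evaluation at $\alpha+t_i$. Regress $X_i\varphi_i$ on $b_{r,i}$ with weights $1/V_i$, and let $c_i(\alpha)\in\R^p$ be the $i$th residual divided by $V_i$. Define
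\[
S(\vartheta,\alpha)=\sum_ic_i(\alpha)(Y_i-\Phi_i),\qquad H(\vartheta,\alpha)=\sum_iV_ic_i(\alpha)c_i(\alpha)^\top .
\]
The score $S$ involves the unknown intercept. We replace it by the function $\psi:\{0,1\}^m\to\R^p$ that minimizes the strictly convex criterion
\begin{equation}\label{crit}
\cJ(\psi)=m^{-2}\sup_{|\alpha|\le A}E_\alpha|\psi-S(\vartheta,\alpha)|^4+n\sup_{|\alpha|\le A}|E_\alpha\psi|.
\end{equation}
For batch $j$, let $\cJ_j^*(\vartheta)$ be the minimum and let $\psi_j(\vartheta)$ be the minimizer evaluated at ${\bf Y}_j$. Let $(\widehat\theta_j,\widehat\alpha_j)$ be the local maximum likelihood estimator, set to zero if it does not exist, with $\widehat\alpha_j$ truncated to $[-A,A]$.

Let $\theta^{(0)}$ be the coordinatewise median of $\widehat\theta_j$ over the first $N_0=\lceil\sqrt N\rceil$ batches. Divide the other batches into as many consecutive stages of sizes $N_s=2^sN_0$, $s\ge1$, as possible, and add the remainder to the last stage. With sums over the batches of stage $s$, compute
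\[
{\bf H}_s=\sum_jH_j(\theta^{(s-1)},\widehat\alpha_j),\qquad
\theta^{(s)}=\theta^{(s-1)}+{\bf H}_s^{-1}\sum_j\psi_j(\theta^{(s-1)}).
\]
A generalized inverse is used for a singular matrix. The global estimator is the weighted aggregate, in the form used by Lin and Xi (2011),
\begin{equation}
\widetilde\theta_r=\Big(\sum_{s\ge1}{\bf H}_s\Big)^{-1}\sum_{s\ge1}{\bf H}_s\theta^{(s)}.
\end{equation}
Each batch is read once and is reduced to $O(p^2)$ numbers. The trial slope is updated $O(\log N)$ times. Problem \eqref{crit} has $p2^m$ variables, which is $N^{o(1)}$ when $m=o(\log N)$.

\subsection{Theoretical property}

We consider three growth conditions. The constants $C_*$ and $c_*$ are fixed in the proof of Lemma 3.3.
\begin{enumerate}
\item[{\it C3}.] $\log N\le m^3/(\log m)^{C_*}$.
\item[{\it C4}.] $\log\log N\le m^{c_*}$.
\item[{\it C5}.] $m^3\log m=o(\log N)$.
\end{enumerate}

\noindent{\bf Lemma 3.3.} {\it Assume C2. Then $\cJ_j^*(\vartheta)\le C$ for every design. If $r=1$ and C3 holds, or if $r=3$ and C4 holds, then $E\cJ_j^*(\vartheta)\to0$. Both statements are uniform in $f_j$ and in $1/(2B)\le|\vartheta|\le2B$.}

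\medskip
\noindent{\bf Theorem 3.4.} {\it Assume C1 and C2. Let $r=1$ and assume C3, or let $r=3$ and assume C4. With $\bar I_r=N^{-1}\sum_jE\,I_r(\alpha_j;f_j)$,
\[
\sqrt n\,\bar I_r^{1/2}(\widetilde\theta_r-\theta)\stackrel{d}\longrightarrow \mathcal N(0,\Id).
\]
This holds along every sequence of slopes, covariate densities and intercept distributions that satisfy the conditions.}
\medskip

We turn to lower bounds. Multiplying all success probabilities by $1+e$ changes a product of $d$ of them, to first order, by $ed$ times that product. The next lemma shows that perturbing the distribution of the intercept can have the same effect.

\medskip
\noindent{\bf Lemma 3.5.} {\it For every $C_1>0$ there is $C_2$ with the following property. For all large $m$ and all $a\in[-A,A]$, some signed measure $\mu_a$ on $[-A,A]$ has total mass zero, has total variation at most $\exp(C_2m^3\log m)$, and satisfies
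\[
\Big|\int\prod_{i=1}^d\Phi(\alpha+t_i)\,\mu_a(d\alpha)-d\prod_{i=1}^d\Phi(a+t_i)\Big|\le e^{-C_1m}
\]
for all $d\le m$ and $t_1,\dots,t_d\in[-T,T]$.}
\medskip

Fix a slope $\theta_0$ with $1/B<|\theta_0|<B$, a density $f$ satisfying {\it C2}, and any distribution $\Pi_0$ on $[-A,A]$. Let all $f_j$ equal $f$, and let the intercepts be i.i.d.\ with law $\Pi$, independently of the covariates. Define the local minimax risk
\[
\mathcal R_n(M)=\inf_{\widehat\theta}\ \sup_{\theta,\Pi}\ E\min\{n|\widehat\theta-\theta|^2,\,4pM^2\}.
\]
The infimum is over all estimators based on the pooled data. The supremum is over $|\theta-\theta_0|_\infty\le M/\sqrt n$ and over laws $\Pi$ on $[-A,A]$ within Wasserstein-1 distance $m^{-1/3}$ of $\Pi_0$. Put
\[
\mathcal I_r=\int I_r(\alpha;f)\,\Pi_0(d\alpha),\qquad \mathcal V_r=\tr\,\mathcal I_r^{-1},
\]
both evaluated at $\theta_0$. By Lemma 2.1, $\mathcal V_1<\mathcal V_3<\infty$. We say that the limiting risk equals $\mathcal V$ if $\liminf_n\mathcal R_n(M)$ and $\limsup_n\mathcal R_n(M)$ both tend to $\mathcal V$ as $M\to\infty$.

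\medskip
\noindent{\bf Theorem 3.6.} {\it In this setting the following statements hold.
\begin{enumerate}
\item[(i)] Under C3, the limiting risk equals $\mathcal V_1$, and $\widetilde\theta_1$ attains it.
\item[(ii)] Under C5, $\liminf_{M\to\infty}\liminf_n\mathcal R_n(M)\ge\mathcal V_3>\mathcal V_1$.
\item[(iii)] Under C4 and C5, the limiting risk equals $\mathcal V_3$, and $\widetilde\theta_3$ attains it.
\end{enumerate}}

In terms of the batch size, classical efficiency is attainable when
\[
m\ge(\log N)^{1/3}(\log\log N)^{C_*},
\]
and it is unattainable when $m=o\{(\log N/\log\log N)^{1/3}\}$. The law $\Pi_0$ may be a point mass. In that case the proof of (ii) uses only alternatives in which an expected fraction $1-1/m$ of the batches share one intercept.

\section{Conclusions and future works}

Under {\it C1} and {\it C2}, bias-correction across heterogeneous probit batches costs no efficiency up to $\log N=m^{3+o(1)}$. Past that point it costs as much as two additional nuisance parameters per batch, and exactly that much under {\it C4}.

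Three questions remain. First, a polylogarithmic window separates {\it C3} from {\it C5}, and we do not know how the risk passes from $\mathcal V_1$ to $\mathcal V_3$ inside it. Second, the proofs use the Gaussian form of the link and continuous covariates, so other links and discrete designs need separate analysis. Third, the results are asymptotic and we make no finite-sample claims. In particular, a practical substitute for \eqref{crit} is needed when $m$ is large.

\section*{References}
\begin{description}
\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. {\it Econometrica}, {\bf 78}, 159--168.
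\item Coman, D. and Poletsky, E. A. (2007). Transcendence measures and algebraic growth of entire functions. {\it Invent. Math.}, {\bf 170}, 103--145.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. {\it Rev. Econ. Stud.}, {\bf 82}, 991--1030.
\item Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\item Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. {\it Ann. Statist.}, {\bf 13}, 342--368.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, {\bf 1}, 59--79.
\item Gu, J. and Chen, S. X. (2022). Weighted distributed estimation under heterogeneity. arXiv:2209.06482.
\item Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. {\it Econometrica}, {\bf 72}, 1295--1319.
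\item Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. {\it J. Econometrics}, {\bf 87}, 239--269.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields}, {\bf 113}, 221--253.
\item Li, H., Lindsay, B. G. and Waterman, R. P. (2003). Efficiency of projected score methods in rectangular array asymptotics. {\it J. R. Statist. Soc.} B, {\bf 65}, 191--208.
\item Lin, L. and Li, F. (2019). A global bias-correction DC method for biased estimation under memory constraint. arXiv:1904.07477.
\item Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. {\it Statistics and Its Interface}, {\bf 4}, 73--83.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica}, {\bf 16}, 1--32.
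\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\item Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. {\it J. Mach. Learn. Res.}, {\bf 14}, 3321--3363.
\end{description}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three facts about the $L^4$ norm of independent variables $Z_i$. The norm of their product is the product of their norms. Next, $\|\prod Z_i-1\|\le\prod(1+\|Z_i-1\|)-1$. Finally, $\|\sum(Z_i-EZ_i)\|\le C(\sum\|Z_i\|^2)^{1/2}$. For a measure, $\|\mu\|$ denotes total variation.

\bigskip
\noindent{\it Proof of Lemma 2.1.}
Suppose that $(a^\top x+a_1)\varphi(u)+a_2\Phi(u)+a_3$, with $u=\alpha+x^\top\theta$, vanishes on a ball. By analyticity it vanishes on $\R^p$. Letting $u\to-\infty$ and $u\to\infty$ along a line gives $a_3=a_2=0$, and then $a=0$ and $a_1=0$. By {\it C2} and compactness, the weighted Gram matrix of $(X\varphi,b_3)$ has eigenvalues in $[c,C]$. The same holds for the Schur complements $I_1$ and $I_3$. It also follows that $\Gamma_r$ and $I_r$ are uniformly Lipschitz in $(\theta,\alpha)$.

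Adding regressors gives $I_3\preceq I_1$. Put $t=X^\top\theta$. The residual of $t\varphi$ on $\varphi$ is $(t-\bar t)\varphi$, where $\bar t$ is the mean of $t$ under the weight $\varphi^2/V$. Its inner product with $\Phi$ is a positive multiple of the covariance of $t$ and $\Phi/\varphi$ under that weight. This covariance is positive because $\Phi/\varphi$ is strictly increasing. Hence $\theta^\top I_3\theta<\theta^\top I_1\theta$.

The Wronskian of $(1,\Phi,\varphi)$ is $-\varphi^2\ne0$. Therefore a combination of these functions at $\alpha+t$ equals $t\varphi(\alpha+t)+O(|t|^3)$. Thus $\theta^\top I_3\theta=O(|\theta|^6)$, while $\theta^\top I_1\theta\ge c|\theta|^2$. $\square$

\bigskip
\noindent{\it Proof of Lemma 3.1.}
Take $D$ groups of $k=D^{C'}$ observations, and put
\[
K=3^D,\quad\Omega=K^3,\quad\eta=\tfrac12D^{-4},\quad v(\omega)=1+\eta|\omega|/D,\quad\varepsilon=k^{-1/3}.
\]
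The letter $P$ denotes a power of $D$ that may change from line to line and whose exponent does not depend on $C'$. We choose the integer $C'$ so large that $P\varepsilon\le1/D$ at each of its finitely many occurrences. For a function $Q$ of the responses, let
\[
\|Q\|_*=\sup_{|\alpha|\le A}e^{-(A+\tau)D|\beta|}\|Q\|_\alpha .
\]
We prove the following, outside an event of probability at most $e^{-2D}$. For every $\alpha_0$ and every $\kappa_0=g^{(\iota)}(\cdot-\lambda)$ with $|\lambda|\le2A+T$, some $Q$ satisfies
\begin{equation}\label{goal}
\|Q\|_*\le C,\qquad\sup_{|\alpha|\le A}|\Delta^{-D}E_\alpha Q-\cL\kappa_0(\beta)|\le Ce^{-K}.
\end{equation}
Since $\cL\kappa_0=\beta^\iota e^{-\lambda\beta}\cL g$, the lemma follows by using \eqref{goal} with $D+d$ and $\lambda-d\alpha_0$ in place of $D$ and $\lambda$. Taking the solution of least Euclidean norm makes $Q$ measurable in $\lambda$.

\smallskip
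{\it Step 1. The design event.} Let $f_t$ be the density of the indices. Let $\pi_l$ put mass $1/\{kf_t(t_i)\}$ at each index $t_i\in[-\tau,\tau]$ of group $l$. We require
\[
\Big|\int_Ie^{-i\omega s}\{\pi_l(ds)-ds\}\Big|\le\varepsilon
\]
for all $l$, all intervals $I\subset[-\tau,\tau]$ and all $|\omega|\le2\Omega$. It suffices to verify this with $\varepsilon/10$ on grids of endpoints and frequencies of mesh $c\varepsilon$, since the case $\omega=0$ controls the mass between adjacent endpoints. There are $e^{O(D)}$ such conditions. By Hoeffding's inequality, each fails with probability at most $4\exp(-ck^{1/3})$. This gives the stated probability. On the design event, integration by parts yields
\begin{equation}\label{disc}
\Big|\int_Ie^{-i\omega s}u(s)\{\pi_l(ds)-ds\}\Big|\le\varepsilon\Big(\sup|u|+\int|u'|\Big).
\end{equation}

{\it Step 2. Contrasts at a prescribed frequency.} For $|x|\le\tau/2$ and $|\omega_0|\le\Omega$, let
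\[
g_\eta(s)=\eta^{-1}g(s/\eta),\qquad G(s)=e^{i\omega_0s}g_\eta(s-x),\qquad\gamma=-(G/w)'.
\]
Then $\int\gamma=0$ and $G(s)=w(s)\int_s^\infty\gamma$. Also, $e^{-i\omega_0s}\gamma(s)$ has supremum and variation at most $Pv(\omega_0)$.

Choose $a$ so that the atomic measure $\{\gamma-ag_\eta(\cdot-x)\}\pi_l$ has total mass zero. By \eqref{disc}, $|a|\le P\varepsilon v(\omega_0)$. Its atoms are the coefficients of a complex contrast $Q_l$, whose kernel $\kappa_l$ is supported in $[x-\eta,x+\eta]$. If $e$ is this measure minus $\gamma(s)ds$, then
\[
(\kappa_l-G)(s)=w(s)e((s,\infty)),\qquad d(\kappa_l-G)=w'(s)e((s,\infty))ds-w\,de.
\]
By \eqref{disc}, the first expression is bounded by $P\varepsilon v(\omega_0)$. So is the Fourier transform of the second on $[-\Omega,\Omega]$. Consequently
\begin{equation}\label{one}
\|\kappa_l\|_1\le1+P\varepsilon v(\omega_0),\qquad|\widehat\kappa_l(\omega)-\widehat G(\omega)|\le P\varepsilon\frac{v(\omega_0)}{v(\omega)}\quad(|\omega|\le\Omega).
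\end{equation}
The coefficients of $Q_l$ are at most $Pv(\omega_0)/k$. Together with \eqref{rep}, this gives $\|Q_l\|_\alpha\le e^{(A+\tau)|\beta|}(1+2/D)v(\omega_0)$. Hence
\begin{equation}\label{cost}
\|Q_1\cdots Q_D\|_*\le Cv(\omega_0)^D.
\end{equation}

Since $v(\omega)\le v(\omega_0)v(\omega-\omega_0)$, the number $|\widehat G(\omega)|v(\omega)/v(\omega_0)$ is at most $\widehat g(y)(1+|y|/D)$, where $y=\eta(\omega-\omega_0)$. This is at most $1+C/D$ everywhere, and at most $1/D$ when $|y|\ge D$. Put $\kappa^\circ=\kappa_1*\cdots*\kappa_D-G^{*D}$. Telescoping the product and using \eqref{one}, we obtain
\begin{equation}\label{prod}
\int_{-\Omega}^\Omega|\widehat{\kappa^\circ}(\omega)|\frac{v(\omega)^D}{v(\omega_0)^D}\,d\omega
\le DP\varepsilon\Big\{\frac{CD}\eta+2\Omega\Big(\frac2D\Big)^{D-1}\Big\}\le P\varepsilon .
\end{equation}
Also $\|\kappa^\circ\|_1\le Cv(\omega_0)^D$.

\smallskip
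{\it Step 3. Sums of indices are dense.} Put $\delta=K^{-5/2}$, $\rho_0=2A+T+2$ and $\bar\rho=\rho_0+2$. We claim that for every $|\lambda|\le\bar\rho$ there are indices $z_l$, one from each group, such that $|z_l-\lambda/D|\le\eta$ and $|\sum z_l-\lambda|\le\delta$.

Convolve the $D$ positive measures $g_\eta(\cdot-\lambda/D)\pi_l$ with $g_\delta$, and evaluate the result at $\lambda$. By Fourier inversion, the value differs from $(g_\eta^{*D}*g_\delta)(0)$ by at most
\[
P\varepsilon+C\int_{|\omega|>\Omega}\widehat g(\delta\omega)d\omega=o(1).
\]
Here the first term comes from \eqref{disc} and the telescoping used in \eqref{prod}. The density $g_\eta^{*D}*g_\delta$ has a nonnegative Fourier transform and is supported in an interval of length less than one. Its value at zero is therefore its maximum and exceeds one. So the convolution is positive at $\lambda$, which proves the claim.

\smallskip
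{\it Step 4. Duality.} Consider the continuous functions $\Delta^{-D}E_\alpha Q+e(\beta)$ with $\|Q\|_*\le1$ and $\sup|e|\le e^{-K}$. They form a closed, convex, symmetric set. By the Hahn--Banach theorem, \eqref{goal} follows if $|\int\cL\kappa_0\,d\mu|\le C$ for every real signed measure $\mu$ on the range of $\beta$ such that
\begin{equation}\label{polar}
\|\mu\|\le e^K,\qquad\Big|\int\Delta^{-D}E_\alpha Q\,d\mu\Big|\le\|Q\|_*\quad\mbox{for all }Q.
\end{equation}
The second inequality extends to complex $Q$ by rotating and taking real parts. Fix such a $\mu$ and put $h(\lambda)=\int e^{-\beta\lambda}\mu(d\beta)$, so that $\int\cL\kappa\,d\mu=\int h\kappa$.

For $0\le j\le D^3$, define $\rho_j=\rho_0+2D\eta j$, $\chi_j=1_{[-\rho_j,\rho_j]}*g_\eta^{*D}$ and
\[
\Xi_j=\sup_{|\omega|\le\Omega}|\widehat{\chi_jh}(\omega)|\,v(\omega)^{-D}<\infty.
\]
Each $\chi_j$ is supported in $[-\bar\rho,\bar\rho]$. By \eqref{gev},
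\[
|\widehat{\chi_jh}(\omega)|=\Big|\int\widehat\chi_j(\omega-i\beta)\mu(d\beta)\Big|\le C\exp(K-c\sqrt{\eta|\omega|}).
\]
The integral of this bound over $|\omega|>\Omega$ is less than one. Thus, for $\kappa$ supported where $\chi_j=1$,
\begin{equation}\label{test}
\Big|\int h\kappa\Big|\le\Xi_j\int_{-\Omega}^\Omega|\widehat\kappa|v^D+\|\kappa\|_1 .
\end{equation}

The function $e^{i\omega_0\lambda}\chi_j(\lambda)$ is the integral over $|y|\le\rho_j$ of the functions $G^{*D}(\lambda)$ from Step 2 with $x=y/D$. For each $y$, \eqref{cost} and \eqref{polar} give $|\int h\,(\kappa_1*\cdots*\kappa_D)|\le Cv(\omega_0)^D$. The error $\kappa^\circ$ is supported where $\chi_{j+1}=1$. By \eqref{prod} and \eqref{test}, $\Xi_j\le C+\Xi_{j+1}/2$. Iteration gives
\begin{equation}\label{inner}
\Xi_0\le C+2^{-D^3}\Xi_{D^3}.
\end{equation}

{\it Step 5. A growth bound.} We show that
\begin{equation}\label{growth}
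\sup_{|\lambda|\le\bar\rho}|h(\lambda)|\le e^{CD^2}(1+\Xi_0).
\end{equation}
Fourier inversion of $\chi_0h$ gives this bound on $[-1,1]$. Let $\mathsf H$ be the $D$-fold integral of $h$ from $0$. Since $|h^{(i)}(0)|\le e^K(2A)^i$, the Taylor polynomial of $\mathsf H$ of degree $K$ approximates $\mathsf H$ and its first $D$ derivatives within one on $[-\bar\rho,\bar\rho]$. Markov's inequality for polynomials then gives
\begin{equation}\label{markov}
\sup_{[-x,x]}|\mathsf H^{(j)}|\le K^{2j}\Big(\sup_{[-x,x]}|\mathsf H|+2\Big),\qquad1\le j\le D,\quad1\le x\le\bar\rho .
\end{equation}

Let $\lambda_*$ maximize $|\mathsf H(\lambda)|e^{-D^2|\lambda|}$ on $[-\bar\rho,\bar\rho]$, and put $\mathsf H_*=|\mathsf H(\lambda_*)|$. By \eqref{markov} with $j=D$, it suffices to show that $\mathsf H_*\le e^{CD^2}(1+\Xi_0)$. This is already known if $|\lambda_*|\le1$. Suppose that $\lambda_*>1$; the case $\lambda_*<-1$ is the mirror image.

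By Step 3 there are indices $z_l$ with $\lambda_1:=\sum z_l\in[\lambda_*-2\delta,\lambda_*]$. We have $|\mathsf H|\le\mathsf H_*$ on $[-\lambda_*,\lambda_*]$. Hence \eqref{markov} with $j=1$ gives $|\mathsf H(\lambda_1)|\ge\frac34\mathsf H_*-1$. By Step 1, group $l$ also contains an index $z_l'\in[z_l-1/(2D),z_l-1/(4D)]$. The difference of the two responses is a contrast with kernel $\kappa_l=w1_{[z_l',z_l]}$. The product of these contrasts is bounded by one. So \eqref{polar} and integration by parts give
\[
1\ge\Big|\int h\,(\kappa_1*\cdots*\kappa_D)\Big|=\Big|\int\mathsf H\,d\{(-\kappa_1')*\cdots*(-\kappa_D')\}\Big|.
\]

The measure $-\kappa_l'/w(z_l)$ is a unit atom at $z_l$ plus a measure $e_l$ on $[z_l',z_l]$. The latter consists of a bounded atom at $z_l'$ and a bounded density, so
\[
\int e^{-D^2(z_l-s)}|e_l|(ds)\le C(e^{-D/4}+D^{-2})\le CD^{-2}.
\]
The convolution is supported in $[0,\lambda_1]$, where $|\mathsf H(\lambda)|\le\mathsf H_*e^{-D^2(\lambda_1-\lambda)}$. The terms containing at least one $e_l$ therefore contribute at most $\{(1+CD^{-2})^D-1\}\mathsf H_*\le\mathsf H_*/4$. The remaining term is $\mathsf H(\lambda_1)$. Since $w(z_l)\ge c$, we get $1\ge c^D(\mathsf H_*/2-1)$. This proves \eqref{growth}.

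\smallskip
{\it Step 6. Conclusion.} By \eqref{growth}, $\Xi_{D^3}\le e^{CD^2}(1+\Xi_0)$. Substitution in \eqref{inner} gives $\Xi_0\le C$. The function $\kappa_0$ is supported where $\chi_0=1$. Moreover $v(\omega)^D\le\exp\sqrt{D\eta|\omega|}$ and $D\eta\to0$, so \eqref{gev} gives $\int|\widehat\kappa_0|v^D\le C$. By \eqref{test}, $|\int h\kappa_0|\le C$, as required. $\square$

\bigskip
\noindent{\it Proof of Lemma 3.2.}
Put $R=J^2$, $s=\sigma/10$ and $z=5\beta^2$, so that $q^\sigma=e^{-sz}$ and $q^{10d}=e^{-dz}$. Let $\nu_*$ be the density of a sum of $4R$ independent uniform variables on $[-10/J,10/J]$. Then
\[
\cL\nu_*(\beta)=\Big\{\frac{\sinh(10\beta/J)}{10\beta/J}\Big\}^{4R},
\]
which is bounded on $[-2A,2A]$. The inequality $\sin^2u\le u^2/(1+u^2/3)$ implies
\[
\frac{|\sinh(x+iu)|^2}{x^2+u^2}=\frac{\sinh^2x+\sin^2u}{x^2+u^2}\le\frac{1+x^2}{1+u^2/3}\qquad(|x|\le1).
\]
On the lines $\beta=\pm2+i\omega$ we thus have $|\cL\nu_*|\le C(1+33\omega^2/R)^{-2R}$ and $|z|\le\max(40,10\omega^2)$. For $j\le R$, the binomial theorem gives $(1+33\omega^2/R)^R\ge(10\omega^2)^j/j!$. Hence $|z^j\cL\nu_*|/j!\le C/(1+\omega^2)$ on both lines. Inverting the Laplace transform gives
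\begin{equation}\label{der}
|5^j\nu_*^{(2j)}(\lambda)|/j!\le Ce^{-2|\lambda|},\qquad0\le j<R .
\end{equation}
This settles the case $\sigma=0$, with $\nu_{0,0}=\nu_*$ and all other terms zero.

For $s>0$ we use Hermite's interpolation formula in the exponent. Define
\[
\varpi(\zeta)=\zeta\prod_{j=1}^J(1-\zeta^2/j^2),\qquad k(\zeta)=\frac{\varpi(s)^R}{\varpi(\zeta)^R(\zeta-s)}.
\]
By the residue theorem,
\begin{equation}\label{herm}
e^{-sz}-\sum_{|d|\le J}e^{-dz}\sum_{j<R}a_{dj}\frac{z^j}{j!}=\frac1{2\pi i}\oint_{|\zeta|=2J}e^{-\zeta z}k(\zeta)d\zeta,
\end{equation}
where $a_{dj}=-\operatorname{Res}_{\zeta=d}(d-\zeta)^jk(\zeta)$. We have $|\varpi(s)|\le1/10$, and $|\varpi|\ge3^J$ on the contour. So the right side is at most $e^{CJ}3^{-J^3}$.

On a circle $|\zeta-d|=1/2$ with $|d|\le J$, we have $|\sin\pi\zeta|\ge1$. For $j>J$ we also have there
\[
|1-\zeta^2/j^2|^2\le1+(|\zeta|^2-2\operatorname{Re}\zeta^2)/j^2\le1+j^{-2}.
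\]
The product formula for the sine gives $|\varpi(\zeta)|\ge1/4$ on these circles. Integrate over them, noting that only the circle with $d=0$ encloses $s$. This yields
\[
|a_{dj}|\le2^{-j}\big(1\{d=0\}+2^{1-R}\big).
\]
Set $\nu_{\sigma,d}=\sum_{j<R}a_{dj}5^j\nu_*^{(2j)}/j!$. The first assertion follows from \eqref{der} and $Je^{10J}2^{-J^2}\to0$. The second follows by multiplying \eqref{herm} by $\cL\nu_*$. $\square$

\bigskip
\noindent{\it Proof of Lemma 3.3.}
A residual sum of squares is at most the total sum of squares, so $\sum|c_i(\alpha)|^2\le Cm$ for every design. Therefore $\cJ^*\le\cJ(0)\le C$. It remains to construct $\psi$ with $\cJ(\psi)=o(1)$ on a set of designs whose probability tends to one.

Put $C_3=C_0+10$, $C_*=3C_3+1$ and $c_*=1/(5C_3)$. For $r=1$, take $D=\lceil4\log m\rceil$ and $J=\lfloor m/D^{C_3}\rfloor$. For $r=3$, take $D=\lceil m^{c_*}\rceil+1$. Split the batch into a pilot set of size $\lfloor m/\log m\rfloor$, cells of size $D^{C_0}$, and a main set $\cM$. We use $O(m^{2/3}+JD^3)$ cells if $r=1$ and $O(m^{2/3})$ cells if $r=3$. Thus $|\cM|=m-o(m)$.

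With probability tending to one, Lemma 3.1 applies to every cell. Also with probability tending to one, the weighted empirical Gram matrices of $(X\varphi,b_r)$, on $\cM$ and on the whole batch, are within $m^{-1/3}$ of their expectation, uniformly in the intercept and the slope. This follows from Hoeffding's inequality on a grid. Fix a design with both properties.

\smallskip
{\it Step 1. The plug-in score.} Let $\alpha_0\in[-A,A]$ minimize $|\sum\{Y_i-\Phi(\alpha_0+t_i)\}|$, the sum being over the pilot set. Hoeffding's inequality gives
\begin{equation}\label{pilot}
P_\alpha(|\beta|>x)\le2\exp(-cx^2m/\log m).
\end{equation}
Let $\bar c_i$, $i\in\cM$, be the weights of Subsection 3.2, computed at $\alpha_0$ from $\cM$ alone. Put
\[
S_0=\sum_{i\in\cM}\bar c_i\{Y_i-\Phi(\alpha_0+t_i)\},
\]
and let $\ell(\beta)$ be its mean given the pilot set. We have $|\bar c_i|\le C$ and $|\bar c_i-c_i(\alpha)|\le C(|\beta|+m^{-1/3})$. The normal equations give $\ell(0)=\ell'(0)=0$, so $|\ell(\beta)|\le Cm\beta^2$. The terms of $S(\vartheta,\alpha)$ outside $\cM$ have norm $o(\sqrt m)$. By \eqref{pilot},
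\begin{equation}\label{plug}
\sup_\alpha\|S_0-S(\vartheta,\alpha)\|_\alpha=o(\sqrt m).
\end{equation}

{\it Step 2. The correction.} Work conditionally on the pilot set. For the moment, compute means as if those in Lemma 3.1 were exact. All norm bounds in Steps 2--4 are for $|\beta|\le D^{-2}$, where $F=1+O(1/D)$.

A unit is a set of $D^2$ cells. Let $Z[\iota,d,\lambda]$ be the average of the corresponding synthetic observations over a unit. Then $\|Z[\iota,d,\lambda]\|\le C$ and $\|Z[0,d,\lambda]-1\|\le C/D$. Let $Z'$ and $Z''$ be versions of $Z[0,0,0]$ from two units. Let $U_1$ and $U_2$ be averages of synthetic observations with mean $F\beta$, each over $\lceil m^{2/3}\rceil$ further cells. Then $\|U_l\|\le C(|\beta|+m^{-1/3})$.

From other cells we construct below a scalar statistic $W$ and a vector statistic $W'$ such that
\begin{equation}\label{W}
\|W-1\|\le C/D,\qquad\|W'\|\le Cm,\qquad E_\alpha W'=(E_\alpha W)\,\ell(\beta)/\beta^2 .
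\end{equation}
The identity holds for all $\alpha\in[-A,A]$. It is exact for $r=3$ and has an error of at most $e^{Cm-J^3}$ for $r=1$. Define
\begin{equation}\label{psi}
\psi=S_0Z'Z''W-U_1U_2W'.
\end{equation}
Its mean is $F^2(\ell E_\alpha W-\beta^2E_\alpha W')$, in which the two terms cancel by \eqref{W}. Moreover
\begin{equation}\label{near}
\|\psi-S_0\|\le C\sqrt m/D+Cm(\beta^2+m^{-2/3}).
\end{equation}

{\it Step 3. The case $r=3$.} The normal equations give $\sum\bar c_i=\sum\bar c_i\Phi(\alpha_0+t_i)=0$. Hence $S_0$ is a contrast and $\ell=\Delta\cL\kappa$, where $\kappa$ is supported in $[-T,T]$ and $|\kappa|\le Cm$. Since $\cL\kappa$ has a double zero at the origin, the second primitive $\kappa_2$ of $\kappa$ is also supported in $[-T,T]$. It follows that
\[
\ell(\beta)/\beta^2=\int qe^{-(\lambda+\alpha_0)\beta}\kappa_2(\lambda)d\lambda .
\]
Take $W=Z[0,0,0]$ and $W'=\int Z[0,1,\lambda+\alpha_0]\kappa_2(\lambda)d\lambda$.

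\smallskip
{\it Step 4. The case $r=1$.} A slot is a set of $D+1$ units. Let $Z_1,\dots,Z_D$ be the versions of $Z[0,0,0]$ from its first $D$ units, and put $u=1-(1-F)^D$. The slot can supply either of the statistics
\[
1-\prod_{i\le D}(1-Z_i),\qquad Z[0,d,\lambda]\sum_{j=0}^{D-1}\prod_{i\le j}(1-Z_i),
\]
where $Z[0,d,\lambda]$ uses the last unit. The first has mean $u$ and is within $(C/D)^D\le m^{-2}$ of one in norm. The second has mean $uq^de^{-\lambda\beta}$ and is within $C/D$ of one.

Now let $|d|\le10J$ and $|\lambda|\le40J$. Multiply the statistics from $50J$ slots, using the second kind in $|d|+\lceil|\lambda|\rceil$ of them and the first kind in the rest. This gives a statistic $\mathsf T_{d,\lambda}$ with
\[
E_\alpha\mathsf T_{d,\lambda}=u^{50J}q^de^{-\lambda\beta},\qquad\|\mathsf T_{d,\lambda}-1\|\le(C/D)e^{|d|+|\lambda|}.
\]
With $x_i=\alpha_0+t_i$, Taylor's formula gives
\[
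\frac{\ell(\beta)}{\beta^2}=-\sum_{i\in\cM}\bar c_i\varphi(x_i)\int_0^1(1-s)(x_i+s\beta)e^{-sx_i\beta}q^{s^2}ds .
\]
This is a mixture, of total variation at most $Cm$, of functions $\beta^\iota e^{-\lambda_0\beta}q^\sigma$ with $|\lambda_0|\le A+T$ and $0\le\sigma\le1$. Using one more unit, let $W'$ be the same mixture of the statistics
\[
Z[\iota,0,\lambda_0]\sum_{|d|\le J}\int\mathsf T_{10d,\lambda}\,\nu_{\sigma,d}(\lambda)d\lambda,
\]
and let $W=Z[0,0,0]\int\mathsf T_{0,\lambda}\nu_*(\lambda)d\lambda$. Lemma 3.2 gives \eqref{W}, because $|Fu^{50J}|\le e^{CD^2J}\le e^{Cm}$ for all $\alpha$.

\smallskip
{\it Step 5. The remaining errors.} For arbitrary $\alpha$, every unit statistic has norm at most $e^{CD}$. The conditional norms of $\psi$ and $S_0$ are therefore at most $me^{CD^2J}$ for $r=1$ and $me^{CD}$ for $r=3$. In both cases the fourth power of this bound, multiplied by the probability in \eqref{pilot} at $x=D^{-2}$, tends to zero. Together with \eqref{pilot}, \eqref{plug} and \eqref{near}, this shows that the first term of \eqref{crit} is $o(1)$.

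The statistic \eqref{psi} is a mixture, of total variation at most $e^{Cm}$, of products of at most $m/D$ independent averages of synthetic observations, possibly multiplied by $S_0$. The mean of each average is at most $e^{CD}$ and differs from its nominal value by at most $\exp(-e^D)$. Telescoping the products gives
\[
\sup_\alpha|E_\alpha\psi|\le e^{Cm}\big\{\exp(-e^D)+1\{r=1\}e^{-J^3}\big\}.
\]
For $r=1$ we have $e^D\ge m^4$, and {\it C3} gives $\log N=o(J^3)$. For $r=3$, {\it C4} gives $e^D\ge\log N+\exp(m^{c_*})$. In both cases the bias is $o(1/n)$. $\square$

\bigskip
\noindent{\it Proof of Theorem 3.4.}
{\it Step 1. The initial value.} Condition on the intercept and on a design whose normalized Gram matrix is bounded below; such designs have probability tending to one uniformly. The probit log-likelihood is concave and the covariates are bounded. The usual quadratic expansion and Lindeberg's theorem show that $\sqrt m(\widehat\theta_j-\theta,\widehat\alpha_j-\alpha_j)$ is asymptotically centered normal, with covariance bounded above and below (cf.\ Fahrmeir and Kaufmann, 1985). The argument applies along any sequence of such designs and parameters, so the convergence is uniform.

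For small fixed $\delta>0$, each coordinate of $\sqrt m(\widehat\theta_j-\theta)$ thus exceeds $\delta$ with probability at most $1/2-c\delta+o(1)$, and likewise for $-\delta$. Hence $\theta^{(0)}-\theta=o_p(m^{-1/2})$. Choose $\delta_n\to0$ such that $\delta_n^2N_0\to\infty$ and $P(|\theta^{(0)}-\theta|>\delta_nm^{-1/2})\to0$.

\smallskip
{\it Step 2. One batch.} Let $u=\theta-\vartheta$ be nonrandom with $|u|\le\delta_nm^{-1/2}$. Given $({\bf X}_j,\alpha_j)$, the likelihood ratio of $\theta$ to $\vartheta$ is $\Lambda=\prod(1+\zeta_i)$. Under $\vartheta$, the $\zeta_i$ are independent, centered and bounded by $C|u|$. Let $\dot l=\sum X_i\varphi_i(Y_i-\Phi_i)/V_i$. Orthogonal expansion of the product shows that $\Lambda-1-u^\top\dot l$ has $L^2$ norm at most $Cm|u|^2$.

The normal equations give $E_{\alpha_j}[S(\vartheta,\alpha_j)\dot l^\top]=H_j(\vartheta,\alpha_j)$. By Lemma 3.3 and the Cauchy--Schwarz inequality, the conditional mean of $\psi_j(\vartheta)$ under $\theta$ is
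\[
H_j(\vartheta,\alpha_j)u+O\big(n^{-1}+m(\cJ_j^*)^{1/4}|u|+m^{3/2}|u|^2\big).
\]
In the same way, the conditional second moment of $\psi_j(\vartheta)-S_j(\vartheta,\alpha_j)$ under $\theta$ is at most $Cm(\cJ_j^*)^{1/2}$.

Put $S_j^*=S_j(\theta,\alpha_j)$. The uniform convergence of the Gram matrices gives $E|S_j(\vartheta,\alpha_j)-S_j^*|^2=o(m)$. It also shows that $H_j(\vartheta,\alpha_j)$ and $H_j(\vartheta,\widehat\alpha_j)$, which are bounded by $Cm$, equal $mI_r(\alpha_j;f_j)+o(m)$ in $L^1$. Consequently the remainder $R_j=\psi_j(\vartheta)-H_j(\vartheta,\widehat\alpha_j)u-S_j^*$ satisfies, uniformly,
\begin{equation}\label{rem}
|ER_j|\le o(m)|u|+C/n,\qquad E|R_j|^2=o(m).
\end{equation}

{\it Step 3. Aggregation.} In stage $s$ the trial slope is independent of the current batches, and
\begin{equation}\label{stage}
{\bf H}_s(\theta^{(s)}-\theta)=\sum_j(S_j^*+R_j).
\end{equation}
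Let $\mathcal B_s=\{{\bf H}_s\succeq cmN_s\Id\}$. Let $\mathcal A_s$ be the event that $\mathcal B_1,\dots,\mathcal B_s$ occur and $|\theta^{(s')}-\theta|\le\delta_nm^{-1/2}$ for all $s'\le s$. Chebyshev's inequality gives $P(\mathcal A_{s-1}\setminus\mathcal B_s)\le C/N_s$.

Put $x_0=\delta_n^2$ and $x_s=E[m|\theta^{(s)}-\theta|^2;\mathcal A_{s-1}\cap\mathcal B_s]$. By \eqref{rem} and \eqref{stage}, $x_s\le C/N_s+\epsilon_nx_{s-1}$ for some $\epsilon_n\to0$. Since $2\le N_s/N_{s-1}\le6$, it follows that
\[
x_s\le C/N_s+\epsilon_n^s\delta_n^2 .
\]
The probability that some $\mathcal A_s$ fails is at most $o(1)+\sum_{s\ge1}(C/N_s+x_s/\delta_n^2)=o(1)$. The sum over stages of the $L^2$ norms of $1_{\mathcal A_{s-1}}\sum_jR_j$ is at most
\[
o(\sqrt m)\sum_{s\ge1}\big(\sqrt{N_s}+N_s\sqrt{x_{s-1}}\big)+CN/n=o(\sqrt n).
\]
Also $\sum_s{\bf H}_s=n\bar I_r+o_p(n)$. Summing \eqref{stage} now gives
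\[
\sqrt n(\widetilde\theta_r-\theta)=\bar I_r^{-1}n^{-1/2}\sum_{j>N_0}S_j^*+o_p(1).
\]
The $S_j^*$ are independent and centered. Their covariances are $m\{EI_r(\alpha_j;f_j)+o(1)\}$ and their fourth moments are at most $Cm^2$. Lyapunov's theorem completes the proof. $\square$

\bigskip
\noindent{\it Proof of Lemma 3.5.}
We use the two-constants theorem (Ransford, 1995). Suppose that a holomorphic function is bounded by $M$ in a domain, and by $\epsilon M$, $\epsilon\le1$, on a part of the boundary with harmonic measure $\omega$ at $z$. Then its modulus at $z$ is at most $\epsilon^\omega M$.

Consider a finite real combination $G$ of products $\prod_{i\le d}\Phi(z+t_i)$ with $0\le d\le m$ and $|t_i|\le T$. Regard the combination as a formal sum. Let $\|G\|_1$ be the sum of the absolute values of its coefficients, let $G_d$ be the part with $d$ factors, and put $\mathcal E(G)=\sum_ddG_d(a)$. Take $\rho=C_4m$ and $K=C_5m^3\log m$, choosing first $C_4$ and then $C_5$ large. We claim that
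\begin{equation}\label{euler}
\|G\|_1\le1\ \mbox{ and }\ \sup_{[-A,A]}|G|\le e^{-K}\quad\Longrightarrow\quad|\mathcal E(G)|\le\tfrac12e^{-C_1m}.
\end{equation}

On the complex plane, $|G(z)|\le C^me^{m|z|^2}$. Consider the disc $|z|<4\rho$ slit along $[-A,A]$. The slit has harmonic measure at least $c/\log\rho$ at every point with $|z|\le2\rho$, by comparison with the Green function of the complement of the slit. The two-constants theorem gives
\begin{equation}\label{small}
|G(z)|\le\exp(Cm\rho^2-cK/\log\rho)\le e^{-3m\rho^2},\qquad|z|\le2\rho .
\end{equation}

Let $x_0=A+1$ and $y(z)=\varphi(z)e^{-Tz}$. Consider the half-disc where $\operatorname{Re}z\le x_0$ and $|z-x_0|\le\rho$. There $|y|\ge e^{-3\rho^2}$, and
\[
\Big|\frac{\Phi(z+t)}{y(z)}\Big|=\Big|\int_{-\infty}^te^{z(T-s)-s^2/2}ds\Big|\le C .
\]
Thus $\sum_d|G_d/y^d|\le C^m$ on the half-disc. For $1\le d\le m$, define the entire function
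\[
u_d=y^{-d}\sum_{l<d}G_l=y^{-d}G-y^{-d}\sum_{l\ge d}G_l .
\]
Where $|y|\ge1$, the first expression gives $|u_d|\le C^m/|y|$. Where $|y|\le1$, the second expression and \eqref{small} give $|u_d|\le1+C^m$.

On the two boundary segments with $\operatorname{Re}z=x_0$ and $\rho/2\le|\operatorname{Im}z|\le\rho$, we have $|y|\ge ce^{\rho^2/8}$. Their harmonic measure at $a$ is at least $c/\rho$. This follows by rescaling to the unit half-disc and applying Hopf's boundary lemma, since $1\le x_0-a\le2A+1$. The two-constants theorem now gives $|u_d(a)|\le C^me^{-c\rho}$. Finally,
\[
\mathcal E(G)=\sum_{d=1}^m\{G(a)-y(a)^du_d(a)\},
\]
which proves \eqref{euler}.

We always have $|\mathcal E(G)|\le m\|G\|_1$. Together with \eqref{euler}, this gives, for every formal sum $G$,
\[
|\mathcal E(G)|\le me^K\sup_{[-A,A]}|G|+\tfrac12e^{-C_1m}\|G\|_1 .
\]
By the Hahn--Banach and Riesz theorems, there is a measure $\mu$ with $\|\mu\|\le me^K$ and $|\int G\,d\mu-\mathcal E(G)|\le\frac12e^{-C_1m}\|G\|_1$. Taking the empty product shows that the total mass of $\mu$ is at most $\frac12e^{-C_1m}$ in absolute value. Subtracting an atom of that mass at $a$ gives $\mu_a$. $\square$

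\bigskip
\noindent{\it Proof of Theorem 3.6.}
The upper bounds follow from Theorem 3.4, because $\bar I_r\to\mathcal I_r$ uniformly over the supremum and the loss is bounded and continuous.

For the lower bounds, write $\theta=\theta_0+s$ with $|s|_\infty\le M/\sqrt n$. We construct admissible laws $\Pi^s$ for which the Fisher information $\mathcal F(s)$ of one batch satisfies, uniformly in $s$,
\begin{equation}\label{fisher}
\mathcal F(s)\preceq m\{\mathcal I_r+o(1)\Id\}.
\end{equation}
Give $s$ the product prior with squared-cosine densities on the cube. Its information matrix is $\pi^2nM^{-2}\Id$. By the van Trees inequality (Gill and Levit, 1995), every estimator has Bayes risk
\[
E|\widehat\theta-\theta|^2\ge\tr\{NE\mathcal F(s)+\pi^2nM^{-2}\Id\}^{-1}.
\]
After an estimator is projected onto the cube, $n$ times its squared error is at most the truncated loss of the original estimator. So \eqref{fisher} implies
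\[
\liminf_n\mathcal R_n(M)\ge\tr(\mathcal I_r+\pi^2M^{-2}\Id)^{-1},
\]
and the right side tends to $\mathcal V_r$ as $M\to\infty$.

Let $\Pi_m$ be a finitely supported law on $[-A+m^{-1/2},A-m^{-1/2}]$ at distance $O(m^{-1/2})$ from $\Pi_0$. Let $\gamma_1(a),\dots,\gamma_r(a)$ be the columns of $\Gamma_r(a)$ at $\theta_0$. Let $\Pi_m^s$ be the law of $a-s^\top\gamma_1(a)$ when $a\sim\Pi_m$. It is supported in $[-A,A]$ because $|s|=o(m^{-1/2})$.

For $r=1$, take $\Pi^s=\Pi_m^s$. Revealing $a$ can only increase the information. When $a$ is revealed, the information is $m\{\mathcal I_1+o(1)\}$ by \eqref{info} and continuity. This proves \eqref{fisher} for $r=1$, and hence (i).

Now let $r=3$ and assume {\it C5}. Write $P_{\theta,\alpha}({\bf y})$ for the probability of the response vector ${\bf y}$ given the covariates. It is a polynomial in $\Phi_1,\dots,\Phi_m$ that is affine in each variable, and the absolute values of its coefficients sum to at most $2^m$. The same is true in the variables $1-\Phi_i=\Phi(-\alpha-t_i)$. Let $\mu_a^-$ be the reflection of $\mu_{-a}$. Lemma 3.5 and Euler's identity for homogeneous polynomials give
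\[
\int P_{\theta_0,\alpha}\,\mu_a(d\alpha)=\sum_i\Phi_i\frac{\partial P_{\theta_0,a}}{\partial\Phi_i},\qquad
\int P_{\theta_0,\alpha}\,\mu_a^-(d\alpha)=\sum_i(\Phi_i-1)\frac{\partial P_{\theta_0,a}}{\partial\Phi_i},
\]
each up to an error of at most $2^me^{-C_1m}$, for all designs and all ${\bf y}$.

Define the vector measure
\[
\mu=-(1-1/m)\int\{\gamma_2(a)\mu_a+\gamma_3(a)\mu_a^-\}\,\Pi_m(da).
\]
Let $\nu$ be the probability measure proportional to the sum of the variations of its components, or any law on $[-A,A]$ if $\mu=0$. Put
\[
\Pi^s=(1-1/m)\Pi_m^s+\nu/m+s^\top\mu .
\]
Under {\it C5}, both $\|\mu\|$ and $e^{Cm}$ are at most $N^{o(1)}$. Hence $\nu/m+s^\top\mu$ is a nonnegative measure of mass $1/m$. So $\Pi^s$ is a probability law within $O(m^{-1/2})$ of $\Pi_0$, and it does not depend on the covariates.

Let $p_s({\bf y})=\int P_{\theta_0+s,\alpha}({\bf y})\Pi^s(d\alpha)$, which is at least $e^{-Cm}$. Differentiation at zero gives
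\begin{align*}
\nabla p_0={}&\Big(1-\frac1m\Big)\int P_{\theta_0,a}\sum_i\frac{\{X_i\varphi_i-\Gamma_3(a)b_{3,i}\}(y_i-\Phi_i)}{V_i}\,\Pi_m(da)\\
&+\frac1m\int\nabla_\theta P_{\theta_0,\alpha}\,\nu(d\alpha)+O(2^me^{-C_1m}).
\end{align*}
For $C_1$ large, the error term contributes $o(1)$ to $\mathcal F(0)=E\sum_{\bf y}\nabla p_0\nabla p_0^\top/p_0$. Applying the Cauchy--Schwarz inequality to the mixture gives
\[
\mathcal F(0)\preceq m\int I_3(a;f)\,\Pi_m(da)+C\,\Id .
\]
Finally, $|p_s-p_0|+|\nabla p_s-\nabla p_0|\le Cm^2(1+\|\mu\|)|s|\le N^{-1/2+o(1)}$. Since $2^m$ and $1/p_s$ are at most $N^{o(1)}$, we have $\mathcal F(s)=\mathcal F(0)+o(1)$. This proves \eqref{fisher} for $r=3$, and hence (ii) and (iii). $\square$

\end{document}
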